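\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\defined}{\triangleq}

\begin{document}
\title{The Alphabet Cost of Robust Privacy Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a publisher who releases a randomized version of a variable with $k$ values, and who must keep the leakage about a correlated secret below a budget for every distribution in an uncertainty set. For a single distribution, $k+1$ output symbols are enough. This paper determines how many are needed under a uniform guarantee. Exact optimality may be impossible with any finite alphabet. To come within a small constant of the optimal utility, measured by a bounded gain function, the worst-case number of symbols is $\Theta(k^2)$ when leakage is mutual information or $\chi^2$-information, $\Theta(k^{1+\alpha/2})$ when it is Hellinger information of order $\alpha>2$, and $e^{\Theta(k)}$ when it is the probability of correct guessing. In the first case, the worst-case utility loss with $N$ symbols is $k/\sqrt N$ up to logarithmic factors for polynomially large $N\geq k^2$, also when utility is mutual information. The polynomial upper bounds come from a sparsification theorem: every mechanism can be replaced by a small one that is almost as useful and that leaks no more under any distribution.
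\end{abstract}

\section{Introduction}

Information-theoretic privacy mechanisms are found by optimizing over channels. One maximizes the utility of a released variable $Y$, subject to a bound on what $Y$ reveals about a secret $S$ \cite{CF}. A cardinality bound makes this problem finite-dimensional: if the observed variable $X$ takes $k$ values and the distribution of $(S,X)$ is known, then $k+1$ output symbols suffice \cite{WW,ADAL}.

Wang, Diaz, Calmon and Sankar \cite{WDCS} considered a designer who knows only a neighborhood of the distribution and must guarantee privacy \emph{uniformly} over it. They observed that the best uniform mechanism might need more than $k+1$ symbols, and they bounded its utility from below by that of mechanisms with $k+1$ symbols. Later work approximates uniform mechanisms by mechanisms designed for one distribution \cite{DWCS}, or fixes the output alphabet and raises the question of removing that restriction \cite{GL}. The usual Carath\'eodory argument spends one symbol per constraint, so it gives nothing for a continuum of distributions. To our knowledge, the only general substitute in the literature is to merge similar outputs. Merging never increases leakage, but it needs order $\delta^{-(k-1)/2}$ symbols to preserve mutual information within $\delta$ \cite{Tal,KT}. This leaves open whether a good uniform mechanism can be described by polynomially many numbers, and how much utility is lost by keeping only $k+1$ symbols.

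In this work we answer both questions. The number of symbols needed to come within a small fixed $\delta$ of the best uniform mechanism, in the worst case over uncertainty sets, budgets and bounded gain functions, is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Leakage measure & Output symbols\\
\hline
Mutual information, $\chi^2$-information, Hellinger of order $\alpha\leq2$ & $\Theta(k^2)$\\
Hellinger information of order $\alpha>2$ & $\Theta(k^{1+\alpha/2})$\\
Probability of correct guessing & $e^{\Theta(k)}$\\
\hline
\end{tabular}
\end{center}

We start with the upper bounds. Given any mechanism, we construct a small one whose leakage is no larger for \emph{every} secret and \emph{every} distribution. The construction uses Lewis' change of density \cite{Lewis} and the sampling scheme of Schechtman \cite{Sch} for subspaces of $L_p$. A divergence differs from a norm in having a denominator, which here is chosen after the sample is drawn. The new ingredient is to smooth the channel with the square of its reproducing kernel, which controls all denominators at once.

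We then prove matching lower bounds, with a binary secret and a neighborhood of any prescribed radius. For $k$-dimensional subspaces of $L_p$, finer arguments improve Schechtman's bounds by almost a factor of $k$ \cite{BLM,RR}. Our lower bounds show that no such improvement exists for privacy mechanisms. We also show that $k+1$ symbols may retain only about a fraction $2/\alpha$ of the achievable mutual information under Hellinger leakage, and a vanishing fraction under guessing leakage.

Section~\ref{sec:setup} contains the definitions and the bound given by merging. The sparsification theorem is in Section~\ref{sec:upper}, and the lower bounds are in Sections~\ref{sec:lower} and~\ref{sec:small}. Section~\ref{sec:summary} combines them. The longer proofs are in the appendices.

\section{Problem Setup and Preliminaries}
\label{sec:setup}

\subsection{Leakage and Utility Measures}

Let $S$ and $X$ have finite alphabets, with $|\calX|=k\geq2$. A \emph{source} is a joint distribution $Q$ of $(S,X)$. A \emph{mechanism} is a channel $W$ from $\calX$ to a finite or countable set, and its output $Y$ satisfies $S\to X\to Y$. For $v\in\Reals^{\calX}$ we write $vW(y)\defined\sum_xv(x)W(y|x)$. The $\ell_1$-norm is $\|\cdot\|$, the uniform distribution on $\calX$ is $\su$, and logarithms are natural.

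For $\alpha>0$ and $P\ll P'$, the Hellinger divergence of order $\alpha$ is $D_\alpha(P\|P')\defined\sum_yP'(y)f_\alpha(P(y)/P'(y))$, where
\[
f_\alpha(t)\defined\frac{t^\alpha-1-\alpha(t-1)}{\alpha-1}\quad(\alpha\neq1),\qquad f_1(t)\defined t\log t-t+1 .
\]
The corresponding $f$-information between $S$ and $Y$ is
\begin{equation}
\label{eq:leak}
\mathcal L_\alpha(Q,W)\defined\sum_sQ_S(s)\,D_\alpha(Q_{X|S=s}W\,\|\,Q_XW).
\end{equation}
Thus $\mathcal L_1$ is mutual information and $\mathcal L_2$ is $\chi^2$-information. We also consider the probability of correct guessing, $\mathcal L_{\rm c}(Q,W)\defined\sum_y\max_s\Pr(S=s,Y=y)$.

A \emph{gain function} is a map $g:\calX\times\mathcal Z\to[0,1]$, where $\mathcal Z$ is any set of actions \cite{Alvim}. When $X\sim p$, the utility of $W$ is the best expected gain from acting on $Y$:
\[
V_g(p,W)\defined\sum_y\sup_{z\in\mathcal Z}\sum_xp(x)W(y|x)g(x,z).
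\]
We also consider \emph{Shannon utility}, $I(X;Y)$. To relate the two, let $0<\delta\leq1/2$, let $z$ range over distributions on $\calX$, and set $g(x,z)=1+\log((1-\delta)z(x)+\delta/k)/\log(k/\delta)$. Then
\begin{equation}
\label{eq:logloss}
H(X|Y)\leq(1-V_g(p,W))\log(k/\delta)\leq H(X|Y)+2\delta .
\end{equation}
The first bound is Gibbs' inequality, and the second follows by taking $z$ to be the posterior.

\subsection{Uniform Privacy Guarantees with $N$ Symbols}

An \emph{uncertainty set} is a nonempty closed set $\bbQ$ of sources. It has \emph{radius} $r$ if all its members are within $\ell_1$-distance $r$ of some $\hat P\in\bbQ$. These are the sets $\bbQ_r(\hat P)$ of \cite[Sec.~III-B]{WDCS}, which combine an estimate $\hat P$ with prior knowledge.

\begin{defn}
Fix a leakage measure $\mathcal L$, a utility measure $\mathcal U$, an uncertainty set $\bbQ$ and a budget $\epsilon$. A mechanism $W$ is \emph{feasible} if $\mathcal L(Q,W)\leq\epsilon$ for all $Q\in\bbQ$. Assuming that one exists, let
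\[
\sH_N\defined\sup\Big\{\inf_{Q\in\bbQ}\mathcal U(Q_X,W):W\text{ is feasible and has at most $N$ outputs}\Big\}.
\]
Let $\sH_\infty$ be the supremum over all feasible mechanisms. The \emph{alphabet cost} is $\Gamma_N\defined\sH_\infty-\sH_N$.
\end{defn}

\begin{defn}
For the leakage $\mathcal L_\alpha$, let $\sN_\alpha(k,\delta)$ be the least $N$ such that $\Gamma_N\leq\delta$ for all secret alphabets, uncertainty sets, budgets and utilities $V_g$. Define $\sN_{\rm c}(k,\delta)$ in the same way for $\mathcal L_{\rm c}$.
\end{defn}

\subsection{Merging Outputs}

For $0<\eta\leq1$, let $\calN_\eta\subset\Reals^{\calX}$ consist of the vectors whose entries are positive multiples of $\eta/k$ with sum at most $1+\eta$. Then $|\calN_\eta|=\binom{\lfloor k+k/\eta\rfloor}{k}\leq(6/\eta)^k$. Every distribution $p$ can be rounded up to some $q\in\calN_\eta$ with
\begin{equation}
\label{eq:net}
p\leq q\leq p+\eta\su .
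\end{equation}
Let $w_y=W(y|\cdot)$ be the columns of $W$, and merge the outputs for which $w_y/\|w_y\|$ is rounded to the same $q$. For every input distribution, this lowers $V_g$ by at most $\sum_y\|w_y\|\eta/k=\eta$. Merging does not increase leakage, so
\begin{equation}
\label{eq:merge}
\max\{\sN_\alpha(k,\delta),\sN_{\rm c}(k,\delta)\}\leq(6/\delta)^k .
\end{equation}

\section{Main Results}

Throughout, $\beta\defined\max\{\alpha,2\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$ unless stated otherwise.

\subsection{Sparsification of Privacy Mechanisms}
\label{sec:upper}

The sparsification theorem rests on two lemmas, proved in Appendix~\ref{app:sampling}. Fix a mechanism $W$ of rank $d\leq k$ and discard its zero columns. The first lemma is Lewis' change of density.

\begin{lem}[\cite{Lewis}]
\label{lem:lewis}
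There is a positive distribution $\mu$ on the outputs with the following property. Let $Z_v\defined vW/\mu$ and $E\defined\{Z_v:v\in\Reals^{\calX}\}$. Then $E$ has an orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_d)$ in $L_2(\mu)$ with $\|\varphi(y)\|_2^2=d$ for all $y$.
\end{lem}

In this subsection $\E$ is expectation under $\mu$, and $Z_x$ is $Z_v$ for the point mass at $x$. The kernel $K(y,y')\defined\langle\varphi(y),\varphi(y')\rangle$ satisfies $|K|\leq d$ and $\E K(y,\cdot)^2=d$. For $a\in E$,
\begin{equation}
\label{eq:reproduce}
a(y)=\E[K(y,\cdot)a],\qquad\text{and hence}\qquad|a(y)|\leq d\,\E|a| .
\end{equation}
We smooth with the symmetric Markov operator
\[
Th(y)\defined\tfrac12\,\E\big[(1+K(y,\cdot)^2/d)\,h\big].
\]

Let $F(t)\defined|1+t|^\beta-1-\beta t$ and $G(t)\defined t^2+|t|^\beta$. The function $F$ is strictly convex, with $F(0)=F'(0)=0$. Comparing $F$ and $G$ at $0$ and at $\pm\infty$ gives
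\begin{equation}
\label{eq:FG}
cG\leq F\leq CG,\qquad F(st)\leq CF(t)\quad\text{for }|s|\leq2 .
\end{equation}
Let $\Psi(a,b)\defined bF(a/b)$ for $b>0$, and $\Psi(0,0)\defined0$. This function is jointly convex and positively homogeneous, hence subadditive, and it is nonincreasing in $b$. For distributions $p'\ll p$,
\begin{equation}
\label{eq:DPsi}
(\beta-1)D_\beta(p'W\|pW)=\sum_y\Psi\big((p'-p)W(y),\,pW(y)\big)=\E\Psi(Z_{p'-p},Z_p).
\end{equation}
Finally, given a gain function, let $\psi_p(y)\defined\sup_z\sum_xp(x)Z_x(y)g(x,z)$. Then $V_g(p,W)=\E\psi_p$.

\begin{lem}
\label{lem:sampling}
Let $0<\eta\leq c$. There are outputs $y_1,\dots,y_n$, with $n\leq Ck^{1+\beta/2}\eta^{-\beta}\log(1/\eta)$, whose empirical mean $\E_n$ satisfies the following.
\begin{itemize}
\item[(a)] $|\E_na-\E a|\leq\eta\E|a|$ for all $a\in E$, and $|\E_nTh-\E h|\leq\eta\E|h|$ for all integrable $h$.
\item[(b)] $\E_n\psi_q\geq\E\psi_q-\eta$ for all $q\in\calN_\eta$.
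\item[(c)] If $q\in\calN_\eta$, $b=Z_q+\eta$, and $a\in E$ has $\E|a|\leq2$, then
\[
\E_n\Psi(a,b+\eta Tb)\leq(1+C\eta)\,\E\Psi(a,b).
\]
\end{itemize}
\end{lem}

\begin{thm}
\label{thm:upper}
Let $\alpha>0$ and $0<\delta\leq1/2$. For every mechanism $W$ and gain function $g$, there is a mechanism $W'$ with at most
\[
Ck^{1+\beta/2}\delta^{-\beta}\log(1/\delta)
\]
outputs such that
\begin{itemize}
\item[(i)] $\mathcal L_\alpha(Q,W')\leq\mathcal L_\alpha(Q,W)$ for every secret alphabet and every source $Q$;
\item[(ii)] $V_g(p,W')\geq V_g(p,W)-\delta$ for every distribution $p$ on $\calX$.
\end{itemize}
A single $W'$ serves for all $\alpha\leq2$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:sampling} with $\eta$ a sufficiently small multiple of $\delta$. Let $Z_x^+\defined Z_x+\eta Z_{\su}+\eta$. For a constant $A\geq7$ to be chosen, define
\[
W'(i|x)\defined\frac{1-A\eta}{n}\,\big(Z_x^++2\eta TZ_x^+\big)(y_i)\quad(1\leq i\leq n),\qquad W'(0|x)\defined1-\sum_{i=1}^nW'(i|x).
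\]
By (a), $\E_n(Z_x^++2\eta TZ_x^+)\leq(1+\eta)(1+2\eta)^2\leq1+6\eta$. Hence $W'(0|x)\geq\eta$, and $W'$ is a mechanism.

\emph{Privacy.} Fix distributions $p'\ll p$ and take $q$ as in \eqref{eq:net}. Put $a=Z_{p'-p}$, $b=Z_q+\eta$ and $D=\E\Psi(a,Z_p)$. Then $\E a=0$, $\E|a|\leq2$, and
\[
\sum_x(p'-p)(x)Z_x^+=a,\qquad\sum_xp(x)Z_x^+\geq b\geq Z_p .
\]
We bound the sum in \eqref{eq:DPsi} for $W'$. The outputs $1,\dots,n$ contribute at most $(1-A\eta)\E_n\Psi(a+2\eta Ta,b+2\eta Tb)$. Subadditivity, Jensen's inequality for $T$, and \eqref{eq:FG} give
\begin{align*}
\Psi(a+2\eta Ta,b+2\eta Tb)&\leq\Psi(a,b+\eta Tb)+\eta\Psi(2Ta,Tb)\\
&\leq\Psi(a,b+\eta Tb)+C\eta\,T\Psi(a,b).
\end{align*}
By (a), (c) and $\E\Psi(a,b)\leq D$, their contribution is at most $(1-A\eta)(1+C\eta)D$.

For the output $0$, part (a) gives
\[
|(p'-p)W'(0)|=(1-A\eta)\,|\E_na+2\eta\E_nTa|\leq\eta\E|a| .
\]
Since $pW'(0)\geq\eta$, this output contributes at most $C\eta\,G(\E|a|)$. By Jensen's inequality under $pW$, we have $G(\E|a|)\leq\E[Z_pG(a/Z_p)]\leq CD$.

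The total is at most $[(1-A\eta)(1+C\eta)+C\eta]D$, where $C$ does not depend on $A$. Taking $A=\max\{7,2C\}$ yields
\begin{equation}
\label{eq:dominate}
D_\beta(p'W'\|pW')\leq D_\beta(p'W\|pW)\qquad\text{for all }p'\ll p .
\end{equation}
For $\alpha\geq2$, claim (i) now follows from \eqref{eq:leak}. For $\alpha<2$ there is $c_\alpha>0$ with
\[
f_\alpha(t)=c_\alpha\int_0^\infty\frac{(t-1)^2}{t+s}\,\frac{s^\alpha\,ds}{(1+s)^2}.
\]
Indeed, both sides vanish together with their first derivatives at $t=1$, and both second derivatives are positive multiples of $t^{\alpha-2}$. Therefore
\[
D_\alpha(P\|P')=c_\alpha\int_0^\infty D_2\Big(P'\,\Big\|\,\frac{P+sP'}{1+s}\Big)\frac{s^\alpha\,ds}{1+s},
\]
so \eqref{eq:dominate} for $D_2$ implies the same inequality for $D_\alpha$.

\emph{Utility.} By \eqref{eq:net}, $\psi_p\leq\psi_q\leq\psi_p+\eta Z_{\su}$. Hence (a) and (b) give $\E_n\psi_p\geq\E\psi_p-3\eta$. Since $W'(i|x)\geq(1-A\eta)Z_x(y_i)/n$ and $g\geq0$,
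\[
V_g(p,W')\geq(1-A\eta)\E_n\psi_p\geq V_g(p,W)-(A+3)\eta .
\]
This proves (ii).
\end{proof}

\begin{rem}
The mechanism $W'$ does not depend on $\bbQ$ or $\epsilon$, and it is feasible whenever $W$ is. Conditioning on side information only changes the source, so (i) also holds against adversaries with side information. For $\alpha=1$, (i) says that $W$ is less noisy than $W'$ \cite{KM}. The passage from $D_2$ to the lower orders is known, see \cite{MP,MZ}.
\end{rem}

\subsection{Matching Lower Bounds}
\label{sec:lower}

A designer needs to satisfy only the constraints in $\bbQ$, and may use any mechanism to do so. The next lemma shows that a uniform guarantee can nevertheless enforce inequalities like \eqref{eq:dominate}. It is proved in Appendix~\ref{app:lower}, together with Theorem~\ref{thm:lower}.

\begin{lem}
\label{lem:embed}
Let $W^*$ be a mechanism, $\hat p$ a distribution on $\calX$, $r,\gamma\in(0,1]$ and $\Lambda\geq1$. Let $\mathcal F$ be a finite family of pairs $(p',p)$ of distributions with $p'\leq\Lambda p$ and $\|p-\hat p\|\leq r/2$. For $0<\epsilon\leq cr^2\gamma^2\Lambda^{-4}$, there is an uncertainty set of radius $r$ with a binary secret, whose $X$-marginals are $\hat p$ and the distributions $p$, such that under $\mathcal L_\alpha$ the mechanism $W^*$ is feasible and every feasible $W$ satisfies
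\[
D_\beta(p'W\|pW)\leq D_\beta(p'W^*\|pW^*)+\gamma\qquad\text{for all }(p',p)\in\mathcal F .
\]
\end{lem}

\begin{thm}
\label{thm:lower}
Fix $\alpha>0$, $r\in(0,1]$ and an integer $t\geq3$, and let the leakage be $\mathcal L_\alpha$. There is $c=c(\alpha,r,t)>0$ with the following property. For every $k$ and $0<\epsilon\leq ck^{-2t-4}$, each statement below holds for some gain function and some uncertainty set of radius $r$ with a binary secret.
\begin{itemize}
\item[(a)] $\Gamma_N\geq c$ for all $N\leq ck^{1+\beta/2}$.
\item[(b)] $\Gamma_N\geq c\min\{1,k/\sqrt N\}$ for all $N\leq ck^t$.
\end{itemize}
Statement (b) also holds for Shannon utility.
\end{thm}

\subsection{The Utility Lost with Small Alphabets}
\label{sec:small}

The restriction to $k+1$ symbols can cost most of the utility. The next two theorems show this using subset selection mechanisms \cite{YB}. In both, $r\in(0,1]$ is arbitrary. The proofs for this subsection are in Appendix~\ref{app:small}.

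\subsubsection{$f$-Informations}

\begin{thm}
\label{thm:hellinger}
Let $\alpha>2$, let $k$ be a square, and let $0<\epsilon\leq cr^2k^{-2}$. For the leakage $\mathcal L_\alpha$ and Shannon utility, there is an uncertainty set of radius $r$ with a binary secret such that
\[
\sH_\infty\geq\frac12\log k,\qquad\sH_N\leq\frac1\alpha\log(CN)+\frac{(CN)^{1/\alpha}\log k}{\sqrt k}\quad\text{for all }N .
\]
In particular, $\sH_{k+1}\leq(2/\alpha+o(1))\,\sH_\infty$ as $k\to\infty$.
\end{thm}

\subsubsection{Probability of Correct Guessing}

\begin{thm}
\label{thm:guess}
Let $k$ be even and $0<2\epsilon-1\leq r/k$. For the leakage $\mathcal L_{\rm c}$, there is an uncertainty set of radius $r$ with a binary secret such that the following hold for all $N$, with $\tau\defined\sqrt{\log(kN)/k}$.
\begin{itemize}
\item[(a)] For a suitable gain function, $\sH_\infty=1$ and $\sH_N\leq(1+3\tau)/2$.
\item[(b)] For Shannon utility, $\sH_\infty\geq\log2$ and $\sH_N\leq6\tau$.
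\end{itemize}
\end{thm}

Every post-processing of a feasible mechanism is feasible. Theorem~\ref{thm:guess} therefore also shows that $W'$ in Theorem~\ref{thm:upper} cannot in general be a post-processing of $W$.

\subsubsection{Exact Optimality}

The tolerance $\delta$ cannot be set to zero, even for a ternary input.

\begin{prop}
\label{prop:infinite}
Let leakage and utility both be mutual information, and let $k=3$. For every $r\in(0,1]$ there are a budget $\epsilon>0$ and an uncertainty set of radius $r$ such that $\Gamma_N>0$ for every finite $N$.
\end{prop}

\subsection{The Number of Output Symbols}
\label{sec:summary}

\begin{cor}
\label{cor:main}
For every $\alpha>0$ and every sufficiently small fixed $\delta>0$, as $k\to\infty$,
\[
\sN_\alpha(k,\delta)=\Theta\big(k^{1+\max\{\alpha,2\}/2}\big),\qquad\sN_{\rm c}(k,\delta)=e^{\Theta(k)} .
\]
Moreover, let $\alpha\leq2$, fix $t\geq3$, and let $k^2\leq N\leq c_tk^t$, where $c_t>0$ depends only on $\alpha$ and $t$. The supremum of $\Gamma_N$ over all problems is at least $c_tk/\sqrt N$. It is at most $Ck(\log N)^{1/2}/\sqrt N$ for gain functions, and at most $Ck(\log N)^{3/2}/\sqrt N$ for Shannon utility.
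\end{cor}

\begin{proof}
The estimate for $\sN_\alpha$ follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}(a). The estimate for $\sN_{\rm c}$ follows from \eqref{eq:merge} and Theorem~\ref{thm:guess}(a), after adding an input of probability zero if $k$ is odd. The lower bound on $\Gamma_N$ is Theorem~\ref{thm:lower}(b). For the upper bounds, apply Theorem~\ref{thm:upper} with $\delta=Ck\sqrt{\log N/N}$; they are trivial if this exceeds $1/2$. By \eqref{eq:logloss}, the loss in Shannon utility is at most $\delta\log(k/\delta)+2\delta$.
\end{proof}

\begin{rem}
The upper bounds apply to every uncertainty set and budget. The lower bounds for $\mathcal L_\alpha$ use prior knowledge and a polynomially small budget. We do not determine the order for a full $\ell_1$-ball, or for a budget that stays fixed as $k$ grows. For $\alpha>2$, we also leave open the exact dependence on $\delta$ and the exact power of $k$ for Shannon utility.
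\end{rem}

\appendices

\section{Proofs of Lemmas~\ref{lem:lewis} and~\ref{lem:sampling}}
\label{app:sampling}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lewis}]
We recall the standard argument. Identify the span of the columns $w_y$ with $\Reals^d$. The map $A\mapsto\sum_y\|Aw_y\|_2$ is a norm on $d\times d$ matrices. Hence $\log|\det A|-\sum_y\|Aw_y\|_2$ attains its maximum at an invertible $A$. Differentiating along $(I+sB)A$ for arbitrary $B$ gives
\[
\sum_y\frac{(Aw_y)(Aw_y)^{\top}}{\|Aw_y\|_2}=I .
\]
Taking the trace shows that $\mu(y)=\|Aw_y\|_2/d$ is a distribution. The function $\varphi(y)=Aw_y/(\sqrt d\,\mu(y))$ has the required properties.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sampling}]
Draw $y_1,\dots,y_n$ independently from $\mu$, with $n=\lceil C_0k^{1+\beta/2}\eta^{-\beta}\log(1/\eta)\rceil$. We show that each property fails with probability at most $1/4$ when $C_0$ is large.

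\emph{Part (a).} The mean squared Euclidean norms of $\E_n\varphi-\E\varphi$ and $\E_n\varphi\varphi^\top-I$ are at most $d/n$ and $d^2/n$. Hence, except with probability $2d^2/(n\eta^2)$,
\[
\|\E_n\varphi-\E\varphi\|_2\leq\eta/\sqrt d,\qquad\|\E_n\varphi\varphi^\top-I\|_{\rm op}\leq\eta .
\]
The first claim follows because $\E a^2\leq d(\E|a|)^2$ by \eqref{eq:reproduce}. The second follows from $\|\varphi\|_2^2=d$ and
\[
\E_nTh=\tfrac12\E h+\tfrac1{2d}\E\big[h\,\varphi^\top(\E_n\varphi\varphi^\top)\varphi\big].
\]

\emph{Part (b).} By \eqref{eq:reproduce}, $0\leq\psi_q\leq Z_q\leq2d$ and $\E\psi_q^2\leq2d$. Bernstein's inequality bounds the failure probability by $|\calN_\eta|\exp(-n\eta^2/(5d))$.

\emph{Part (c).} Fix $q$ and $b=Z_q+\eta$, and write
\[
\tilde b=b+\eta Tb,\qquad\xi=\eta Tb/\tilde b\in(0,1),\qquad M(a)=\E\Psi(a,b),\qquad\hat M(a)=\E_n\Psi(a,\tilde b).
\]

\emph{Step 1: a pointwise bound.} Let $\sigma\in\{2,\beta\}$ have conjugate exponent $\sigma'\leq2$. Then $(|K|/\sqrt d)^{\sigma'}\leq1+K^2/d$. By \eqref{eq:reproduce} and H\"older's inequality, every $a\in E$ satisfies
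\[
|a(y)|^\sigma\leq\big(\E[|K(y,\cdot)|^{\sigma'}b]\big)^{\sigma-1}\,\E[|a|^\sigma b^{1-\sigma}]\leq d^{\sigma/2}(2Tb(y))^{\sigma-1}\,\E[|a|^\sigma b^{1-\sigma}].
\]
Divide by $\tilde b(y)^{\sigma-1}$, use $\xi^{\sigma-1}\leq\xi$, and add the two cases. By \eqref{eq:FG},
\begin{equation}
\label{eq:pointwise}
\Psi(a,\tilde b)\leq\xi LM(a),\qquad L\defined Cd^{\beta/2}\eta^{1-\beta}.
\end{equation}

\emph{Step 2: a single function.} The ratio $tF'(t)/F(t)$ exceeds $1$ for $t\neq0$. It tends to $2$ at $0$ and to $\beta$ at $\pm\infty$. It is therefore at least $1+\kappa$ for some $\kappa\in(0,1]$ depending only on $\beta$. So $F(st)\leq s^{1+\kappa}F(t)$ for $s\in[0,1]$, which gives
\[
\Psi(a,\tilde b)\leq(1-\xi)^\kappa\,\Psi(a,b).
\]
For $a\neq0$, let $\theta=\kappa/(LM(a))$ and $h=\theta\Psi(a,\tilde b)$. By \eqref{eq:pointwise}, $0\leq h\leq\kappa\xi\leq1$. Hence
\[
e^h\leq1+h(1+h)\leq1+h(1+\kappa\xi)\leq1+h(1-\xi)^{-\kappa}\leq1+\theta\Psi(a,b).
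\]
Thus the smoothing acts like the truncation in Catoni's mean estimator \cite{Catoni}. We obtain $\E e^h\leq e^{\theta M(a)}$, and Chernoff's bound gives
\begin{equation}
\label{eq:single}
\Pr\big(\hat M(a)>(1+\eta)M(a)\big)\leq e^{-\kappa n\eta/L}.
\end{equation}

\emph{Step 3: a single scale.} For $\lambda>0$, the set $B_\lambda=\{a\in E:\max\{M(a),M(-a)\}\leq\lambda\}$ is a symmetric convex body. By the volume bound, it has a subset $\mathcal A$ of size at most $(3/\eta)^d$ with $B_\lambda\subseteq\mathcal A+\eta B_\lambda$. Suppose that $\hat M\leq(1+\eta)M$ on $\mathcal A$.

Write $a\in B_\lambda$ as $a_0+\eta a_1$, with $a_0\in\mathcal A$ and $a_1\in B_\lambda$. Then $a=(1-\eta)a_0+\eta(a_0+a_1)$ and $a_0+a_1\in2B_\lambda$. Convexity and \eqref{eq:FG} give
\[
\hat M(a)\leq(1+\eta)M(a_0)+C\eta\sup_{B_\lambda}\hat M .
\]
For small $\eta$, taking the supremum over $a$ shows that $\sup_{B_\lambda}\hat M\leq4\lambda$. Likewise, $a_0=(1-\eta)a+\eta(a-a_1)$ gives $M(a_0)\leq M(a)+C\eta\lambda$. Therefore
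\begin{equation}
\label{eq:scale}
\hat M(a)\leq M(a)+C\eta\lambda\qquad\text{for all }a\in B_\lambda .
\end{equation}

\emph{Step 4: all scales.} Suppose that $\eta^2/d\leq\E|a|\leq2$. We have $b\geq\eta$ and $\E b\leq2$. The Cauchy--Schwarz inequality, \eqref{eq:reproduce} and \eqref{eq:FG} then give
\[
c\eta^4/d^2\leq M(\pm a)\leq C(d/\eta)^\beta .
\]
Let $\lambda$ be the least integer power of $2$ with $a\in B_\lambda$. It takes one of at most $C\log(k/\eta)$ values, and $\lambda\leq CM(a)$ by \eqref{eq:FG}. So \eqref{eq:scale} gives (c) for such $a$. By \eqref{eq:single}, the total failure probability over all $q$ and $\lambda$ is at most
\[
C\log(k/\eta)\,(6/\eta)^k(3/\eta)^d\,e^{-\kappa n\eta/L}\leq1/4 .
\]

It remains to treat $a=sa'$ with $0\leq s<1$ and $\E|a'|=\eta^2/d$. By \eqref{eq:reproduce}, $|a'|/\tilde b\leq|a'|/b\leq\eta$. Since $F(t)=\binom\beta2t^2(1+O(|t|))$ near $0$, we have $\hat M(a)\leq(1+C\eta)s^2\hat M(a')$ and $s^2M(a')\leq(1+C\eta)M(a)$. Hence (c) for $a$ follows from (c) for $a'$.
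\end{proof}

\section{Proofs of Lemma~\ref{lem:embed} and Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}[\bf Proof of Lemma~\ref{lem:embed}]
For a pair $(p',p)$, put $D^*=D_\beta(p'W^*\|pW^*)$ and $\theta=\epsilon/(D^*+\gamma/2)$. Then $\theta\leq2cr^2\gamma\Lambda^{-4}$. Define a source $Q$ with $X$-marginal $p$ as follows.
\begin{itemize}
\item If $\alpha\geq2$, let $\Pr(S=1)=\theta$, $Q_{X|S=1}=p'$ and $Q_{X|S=0}=p-\frac{\theta}{1-\theta}(p'-p)$.
\item If $\alpha<2$, let $S$ be a fair bit, with conditional laws $p\pm\sqrt{2\theta/\alpha}\,(p'-p)$.
\end{itemize}
These are distributions when $c$ is small. For every $W$ we have $|(p'-p)W|\leq\Lambda\,pW$. Near $t=0$, we have $f_\alpha(1+t)=O(t^2)$ and $f_\alpha(1+t)+f_\alpha(1-t)=\alpha t^2+O(t^4)$. In both cases it follows that
\[
\big|\mathcal L_\alpha(Q,W)/\theta-D_\beta(p'W\|pW)\big|\leq C\theta\Lambda^4\leq\gamma/2 .
\]
So $\mathcal L_\alpha(Q,W^*)\leq\epsilon$, and $\mathcal L_\alpha(Q,W)\leq\epsilon$ implies $D_\beta(p'W\|pW)\leq D^*+\gamma$.

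Let $\hat P$ make $S$ independent of $X\sim\hat p$, with $\Pr(S=1)$ equal to $\epsilon$ in the first case and $1/2$ in the second. Then $\|Q-\hat P\|\leq r/2+C\sqrt\theta+2\epsilon\leq r$. Take $\bbQ$ to consist of $\hat P$ and the sources $Q$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
In this proof constants may depend on $\alpha$, $r$ and $t$. We may assume that $k$ is large, since otherwise the claims are empty for small $c$. Inputs not used below receive probability zero.

\emph{Step 1: the utility.} The inputs are a symbol $0$, which forms block $0$, and the pairs $(j,i)\in[t]\times[m]$, which form blocks $1,\dots,t$. Write $X=(J,U)$ for the block and the position in it. Let $\pi_j$ be uniform on block $j$, and let $\hat p=\frac1{t+1}\sum_{j=0}^t\pi_j$.

Let $\calC$ be a family of $M$ subsets of $[m]$, each of size $\ell$, that covers all points equally often. Put $R=m/\ell$, assume $M\leq R^\beta$, and let
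\[
\zeta\defined\max_{B'\in\calC}\sum_{B\in\calC\setminus\{B'\}}(|B\cap B'|/\ell)^\beta .
\]
The family is chosen in Step 5. For $B\in\calC$, let $\pi_B$ be uniform on $\{1\}\times B$.

The actions are the tuples $y=(y_1,\dots,y_t)\in\mathcal Z\defined\calC\times[m]^{t-1}$. Call $x$ \emph{consistent} with $y$ if $x=0$, or $x=(1,i)$ with $i\in y_1$, or $x=(j,y_j)$ with $j\geq2$. The gain is $1$ for consistent pairs and $0$ otherwise. Let $W^*$ release a uniformly random tuple consistent with its input. Its expected gain is $1$. Moreover, $\pi_jW^*=\mu^*$ for all $j$, where $\mu^*$ is uniform on $\mathcal Z$.

\emph{Step 2: the constraints.} Let $\rho=r/(4t)$. For signs $\sigma_j(i)\in\{\pm1\}$, with $2\leq j\leq t$ and $i\in[m]$, define weights $w^\sigma$ by
\[
\frac{w^\sigma(x)}{\hat p(x)}=\begin{cases}1-2(t-1)\rho&x=0,\\1&x=(1,i),\\1+\rho+\rho\sigma_j(i)&x=(j,i),\ j\geq2 .\end{cases}
\]
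Summing over blocks gives $w^\sigma W^*=\omega^\sigma\mu^*$, where
\[
\omega^\sigma(y)=1-\frac{\rho}{t+1}\sum_{j=2}^t\big(1-\sigma_j(y_j)\big)\in[1-2\rho,1].
\]
In particular, $1-2\rho\leq\|w^\sigma\|\leq1$. The distribution $p^\sigma=w^\sigma/\|w^\sigma\|$ satisfies $\|p^\sigma-\hat p\|\leq6\rho\leq r/2$, and $p^\sigma\geq\hat p$ outside block $0$.

Apply Lemma~\ref{lem:embed} to all pairs $(\pi_j,\hat p)$ and $(\pi_B,p^\sigma)$, with $\Lambda=(t+1)m$ and $\gamma=c_1m^{-t}$ for a small constant $c_1$. The hypothesis on $\epsilon$ allows this. Since $W^*$ is feasible, $\sH_\infty=1$.

\emph{Step 3: a useful feasible mechanism must imitate $\mu^*$.} Let $W$ be feasible with at most $N$ outputs, and let $e=1-V_g(\hat p,W)$. Its worst-case utility is at most $1-e$, so we need a lower bound on $e$. Replace each output by a best action under $\hat p$, which preserves feasibility. Now $Y\in\mathcal Z$, and $X\sim\hat p$ is inconsistent with $Y$ with probability $e$. The law $\mu\defined\hat pW$ has at most $N$ atoms. The pairs $(\pi_j,\hat p)$ and \eqref{eq:FG} give
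\begin{equation}
\label{eq:blocks}
\|\pi_jW-\mu\|^2\leq D_2(\pi_jW\|\mu)\leq C\gamma .
\end{equation}

Choose arbitrary signs $\sigma^B$ for each $B\in\calC$. Write $w^B=w^{\sigma^B}$, and let $\omega(y)$ be $\omega^{\sigma^B}(y)$ with $B=y_1$. Define
\[
\Sigma(W)\defined R^{-\beta}\sum_{B\in\calC}\sum_y(\pi_BW(y))^\beta\,(w^BW(y))^{1-\beta}.
\]
The constraints for the pairs $(\pi_B,p^{\sigma^B})$, together with $M\leq R^\beta$, give $\Sigma(W)\leq\Sigma(W^*)+C\gamma$. Since $\pi_BW^*(y)=\mu^*(y)R|B\cap y_1|/\ell$, separating the term $B=y_1$ gives
\[
\Sigma(W^*)\leq\E_{\mu^*}\omega^{1-\beta}+C\zeta .
\]

To bound $\Sigma(W)$ from below, keep only the terms with $y_1=B$. Apply the tangent inequality $a^\beta b^{1-\beta}\geq\beta h^{\beta-1}a-(\beta-1)h^\beta b$ with $h=R/\omega(y)$. Since $\pi_BW(y)=R\Pr(U\in B,Y=y\mid J=1)$,
\[
\Sigma(W)\geq\beta\,\E\big[\mathbf 1\{U\in Y_1\}\,\omega(Y)^{1-\beta}\,\big|\,J=1\big]-(\beta-1)\,\E\Big[\frac{w^{Y_1}(X)}{\hat p(X)}\,\omega(Y)^{-\beta}\Big].
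\]
Both integrands are bounded. At a cost of $Ce$, we may drop the indicator in the first, and replace $U$ by $Y_j$ on each block $j\geq2$ in the second. On each block the integrands then depend only on $Y$. By \eqref{eq:blocks}, we may replace the conditional law of $Y$ by $\mu$ at a cost of $C\sqrt\gamma$. The ratios $w^{Y_1}/\hat p$ now average over the blocks to $\omega(Y)$. Hence $\Sigma(W)\geq\E_\mu\omega^{1-\beta}-C(e+\sqrt\gamma)$. With $\nu=\mu-\mu^*$, we conclude that for all choices of signs,
\begin{equation}
\label{eq:tests}
\sum_y\nu(y)\,\omega(y)^{1-\beta}\leq\chi\defined C(e+\sqrt\gamma+\zeta).
\end{equation}

\emph{Step 4: a law with few atoms cannot imitate $\mu^*$.} Expand $\omega^{1-\beta}$ as a multilinear polynomial in the $t-1$ signs $\sigma^{y_1}_j(y_j)$, with coefficients $h_I$ for $I\subseteq\{2,\dots,t\}$. The function $\omega^{1-\beta}$ is a positive multiple of $\int_0^\infty\lambda^{\beta-2}\exp(-\lambda\omega)\,d\lambda$. For each $\lambda>0$, the exponential factors over $j$, and its coefficient at $I$ has sign $(-1)^{|I|}$. So every $h_I$ is a nonzero constant.

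Since $\nu$ sums to zero, the left side of \eqref{eq:tests} equals $\sum_{I\neq\emptyset}h_I\Phi_I(\sigma)$, where
\[
\Phi_I(\sigma)\defined\sum_y\nu(y)\prod_{j\in I}\sigma_j^{y_1}(y_j).
\]
For each $j$, multiply the whole array $(\sigma_j^B(i))_{B,i}$ by an independent random sign. The left side of \eqref{eq:tests} becomes a variable of mean zero that is at most $\chi$. Its mean absolute value is then at most $2\chi$, and so is the absolute value of each of its coefficients $h_I\Phi_I(\sigma)$. Thus $|\Phi_I(\sigma)|\leq C\chi$ for all $\sigma$ and all nonempty $I$.

Let $\mu_{12}$ be the law of $(y_1,y_2)$ under $\mu$. Taking $I=\{2\}$ and optimizing the signs gives
\begin{equation}
\label{eq:marginal}
\sum_{B,i}\Big|\mu_{12}(B,i)-\frac1{Mm}\Big|\leq C\chi .
\end{equation}
For $I=\{2,\dots,t\}$ we follow the proof of Littlewood's mixed-norm inequality: choose $\sigma_3,\dots,\sigma_t$ at random and then optimize $\sigma_2$. Bonami's lemma \cite[Ch.~9]{OD} states that a polynomial $\phi$ of degree $s$ in independent uniform signs satisfies $\E\phi^4\leq9^s(\E\phi^2)^2$. By H\"older's inequality, $\E|\phi|\geq3^{-s}(\E\phi^2)^{1/2}$. We obtain
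\begin{equation}
\label{eq:fibers}
\sum_{B,i}\|\nu(B,i,\cdot)\|_2\leq C\chi .
\end{equation}

Assume $N\leq Mm^{t-1}/16$. If the left side of \eqref{eq:marginal} exceeds $1/4$, then $\chi\geq c$. Otherwise, at least half of the pairs $(B,i)$ have $\mu_{12}(B,i)\geq1/(2Mm)$. Also, at least three quarters of the pairs carry at most $n_0\defined4N/(Mm)$ atoms of $\mu$. For a pair with both properties, $\nu$ gives these atoms total mass at least
\[
\frac1{2Mm}-\frac{n_0}{Mm^{t-1}}\geq\frac1{4Mm}.
\]
By Cauchy--Schwarz, $\|\nu(B,i,\cdot)\|_2\geq1/(4Mm\sqrt{n_0})$. There are at least $Mm/4$ such pairs, so \eqref{eq:fibers} gives $\chi\geq c/\sqrt{n_0}$. In either case,
\begin{equation}
\label{eq:master}
e\geq c\min\{1,\sqrt{Mm/N}\}-\sqrt\gamma-\zeta .
\end{equation}

\emph{Step 5: the choice of $\calC$.} For (b), let $m=\lfloor(k-1)/t\rfloor$ and let $\calC$ consist of the singletons. Then $M=m$ and $\zeta=0$. For $N\leq m^t/16$ and small $c_1$, \eqref{eq:master} gives $e\geq c\min\{1,m/\sqrt N\}$, as claimed.

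The same instance works for Shannon utility. Under $W^*$, the position $U$ is a function of $(J,Y)$, so $I(X;Y)\geq H(U|J)$. The expression
\[
H(U|J)=\sum_{j\geq1}\sum_ip(j,i)\log\frac{\sum_{i'}p(j,i')}{p(j,i)}
\]
is nondecreasing in each $p(j,i)$. All $X$-marginals in $\bbQ$ dominate $\hat p$ outside block $0$, so $\sH_\infty\geq\frac t{t+1}\log m$. Now consider a feasible $W$ under $\hat p$, before its outputs are replaced by actions. The bound \eqref{eq:blocks} holds for it too, so $I(J;Y)\leq C\gamma$. The number $e$ is the least error probability in guessing $U$ from $(J,Y)$, and this is at most $H(U|J,Y)$. Hence
\[
I(X;Y)=I(J;Y)+H(U|J)-H(U|J,Y)\leq C\gamma+\tfrac t{t+1}\log m-e .
\]
For small $c_1$, this proves (b) for Shannon utility.

For (a), it is enough to take $t=3$. We use the polynomial designs of \cite{NW}. By Bertrand's postulate there is a prime $\ell\geq c\sqrt k$ with $3\ell^2+1\leq k$. Let $m=\ell^2$, so that $R=\ell$, and identify $[m]$ with $\mathbb F_\ell^2$. For a small constant $c_2$, choose $M=\ell\lfloor c_2\ell^{\beta-1}\rfloor$ polynomials of degree less than $\lceil\beta\rceil$, forming a set closed under adding constants. Let $\calC$ consist of their graphs. This family covers all points equally often, and two graphs share fewer than $\beta$ points. Therefore $\zeta\leq M(\beta/\ell)^\beta\leq c_2\beta^\beta$. For small $c_1$ and $c_2$, \eqref{eq:master} gives $e\geq c$ whenever $N\leq Mm$. Since $Mm\geq ck^{1+\beta/2}$, the proof is complete.
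\end{proof}

\section{Proofs of Theorems~\ref{thm:hellinger} and~\ref{thm:guess} and Proposition~\ref{prop:infinite}}
\label{app:small}

In the first two proofs $X$ is uniform under every source, and $q_y$ is its posterior given $Y=y$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:hellinger}]
Let $\ell=\sqrt k$, and let $W^*$ release a uniformly random $\ell$-subset containing $X$. Apply Lemma~\ref{lem:embed}, with $\hat p=\su$, $\gamma=1$ and $\Lambda=\ell$, to the pairs $(\pi_A,\su)$, where $\pi_A$ is uniform on an $\ell$-subset $A$. Then $W^*$ is feasible and has utility $\frac12\log k$.

For any mechanism, $\pi_AW(y)/\su W(y)=\ell q_y(A)$. Under $W^*$ this ratio equals $|A\cap Y|$. Its $j$th factorial moment is $\prod_{i<j}(\ell-i)^2/(\ell^2-i)\leq1$ for $j\leq\ell$, and zero for larger $j$. So its moment of order $\alpha$ is at most $C$. Hence every feasible $W$ satisfies $\E(\ell q_Y(A))^\alpha\leq C$ for all $A$.

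Let $A_y$ consist of the $\ell$ most likely inputs under $q_y$, and put $h_y=\ell q_y(A_y)\geq1$. Taking $A=A_y$ gives $\Pr(Y=y)h_y^\alpha\leq C$. If $W$ has $N$ outputs, then $\E h_Y^\alpha\leq CN$. Outside $A_y$ we have $q_y(x)\leq h_y/k$. Therefore
\[
D_1(q_y\|\su)\leq\log h_y+(h_y/\ell)\log k .
\]
Averaging over $Y$ and applying Jensen's inequality gives the bound on $\sH_N$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:guess}]
Let $W^*$ release a uniformly random $(k/2)$-subset containing $X$. For $\|v\|_\infty\leq1/k$, define the source $Q_v(s,x)=\frac12(\frac1k+sv(x))$, with $s=\pm1$. Then $\mathcal L_{\rm c}(Q_v,W)=\frac12+\frac12\|vW\|$.

Let $\mathcal V$ be the set of $v$ with $\|v\|_\infty\leq1\leq|\sum_xv(x)|$. For such $v$ we have $\|vW^*\|\geq1$. Let $\bbQ$ consist of $Q_0$ and the sources $Q_{v'}$ with $v'=(2\epsilon-1)v/\|vW^*\|$ and $v\in\mathcal V$. This set is closed and has radius $r$. A mechanism $W$ is feasible exactly when $\|vW\|\leq\|vW^*\|$ for all $v\in\mathcal V$. Since $vW$ and $vW^*$ have the same sum, a feasible $W$ satisfies
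\begin{equation}
\label{eq:positive}
\E\langle v,q_Y\rangle^+\leq\E^*\langle v,q_Y\rangle^+\qquad(v\in\mathcal V),
\end{equation}
where the right side is computed for $W^*$.

For (a), let the actions be the $(k/2)$-subsets $A$, with $g(x,A)=\mathbf 1\{x\in A\}$. The mechanism $W^*$ has expected gain $1$. We may assume $\tau\leq1/2$. Since $\tau\geq1/k$, the vector $v=\mathbf 1_A-(\frac12+\tau)\mathbf 1$ belongs to $\mathcal V$.

Hoeffding's inequality \cite{Hoeffding} states that the mean of $n$ values drawn without replacement from a population in $[0,1]$ exceeds the population mean by $\tau$ with probability at most $e^{-2n\tau^2}$. With $n=k/2$, the right side of \eqref{eq:positive} is at most $\frac12e^{-k\tau^2}$. For each output $y$, apply \eqref{eq:positive} with the action $A$ that is best for $y$, and keep only the term $Y=y$. Summing over $N$ outputs gives
\[
V_g(\su,W)\leq\tfrac12+\tau+\tfrac N2e^{-k\tau^2}=\tfrac12+\tau+\tfrac1{2k}\leq\tfrac12(1+3\tau).
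\]

For (b), $W^*$ has utility $\log2$. For $v=\mathbf 1_{\{x\}}-\frac2k\mathbf 1$, the right side of \eqref{eq:positive} vanishes. So every feasible mechanism has $q_y\leq2/k$, which gives
\[
D_1(q_y\|\su)\leq D_2(q_y\|\su)\leq\|q_y-\su\| .
\]
If $\theta$ is a median of the entries of $q_y$, then
\[
\|q_y-\su\|\leq2\sum_x|q_y(x)-\theta|=4\Big(\max_{|A|=k/2}q_y(A)-\frac12\Big).
\]
Averaging over $Y$ gives $I(X;Y)\leq4(V_g(\su,W)-\frac12)\leq6\tau$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:infinite}]
Let $\calX=\{0,1,2\}$ and $S=X$. Let $\bbQ$ consist of the sources with marginals
\[
p_\theta(x)=\tfrac13\big(1+\tfrac r2\cos(\theta-2\pi x/3)\big),\qquad\theta\in[0,2\pi].
\]
This set has radius $r$. Consider the channel whose output is an angle $\phi$ with density $(1+\cos(\phi-2\pi x/3))/(2\pi)$. Under $p_\theta$ its output density is $(1+\frac r4\cos(\phi-\theta))/(2\pi)$. Its mutual information is therefore a positive number that does not depend on $\theta$. Let $\epsilon$ be this number.

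Quantizing $\phi$ into $2^j$ equal arcs gives feasible mechanisms. Their mutual informations increase to $\epsilon$, uniformly in $\theta$ by Dini's theorem. Since utility equals leakage, $\sH_\infty=\epsilon$.

Suppose that $\sH_N=\epsilon$ for a finite $N$. By compactness, some $W$ with finitely many nonzero columns has $I(X;Y)=\epsilon$ for all $\theta$. Each $p_\theta W(y)$ is a positive trigonometric polynomial of degree at most one. We can thus write
\[
p_\theta W(y)=c_y|1-z_ye^{i\theta}|^2,\qquad c_y>0,\quad|z_y|<1 .
\]
The entropy $H(Y|X)$ also has degree at most one in $\theta$. So the Fourier coefficients of $H(Y)$ of order $n\geq2$ vanish. We compute them using $\log|1-ze^{i\theta}|^2=-2\,\mathrm{Re}\sum_{n\geq1}z^ne^{in\theta}/n$ and multiply by $-n(n^2-1)$. This gives
\[
\sum_yc_y\big(n(1-|z_y|^2)+1+|z_y|^2\big)z_y^n=0\qquad\text{for all }n\geq2 .
\]
The sequences $z^n$ and $nz^n$, for distinct nonzero $z$, are linearly independent. If some $z_y$ were nonzero, the total coefficient of $nz_y^n$ would be positive. Hence all $z_y$ vanish, and $p_\theta W$ does not depend on $\theta$. The affine hull of the $p_\theta$ contains the simplex, so all rows of $W$ are equal. Then $I(X;Y)=0$, which contradicts $\epsilon>0$.
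\end{proof}

\end{document}
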